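# Learning with Hazy but Correct Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When payoffs are private and continuously distributed, rational players whose beliefs are determined by public data cannot learn to play a mixed equilibrium. Foster and Young escape this conclusion by making beliefs random and slightly wrong. We show that the error is usually unnecessary. Call a game a *duel* if it has only one correlated equilibrium and exactly two players randomize in it. Almost every finite game either is a duel or has a strict correlated equilibrium. Near a game of the second kind, for every prior and discount factor, there is a Bayesian equilibrium in which the players learn from play to predict one another, and behavior converges with probability one to any chosen Nash equilibrium. The only addition to the game is a sequence of private signals that have nothing to do with payoffs. Near a duel this is impossible for myopic players, but possible for sufficiently patient ones. If signals may also carry confidential news of finite precision about payoffs, prediction and convergence are possible for every prior and every discount factor.

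---

Can players whose beliefs are exactly right, and who optimize exactly, learn to predict one another? Kalai and Lehrer (1993) prove that they can if the true strategies have positive prior probability, as happens in a Bayesian equilibrium with countably many types. With a continuum of payoffs the matter is different. Jordan (1991, 1995) shows that equilibrium beliefs approach the set of Nash equilibria, but behavior need not follow them (Jordan, 1993). Nachbar (1997, 2005) finds a related conflict between optimization and prediction when beliefs are sufficiently diverse.

Foster and Young (1996) trace the difficulty to a counting argument. If beliefs are determined by the public history, only countably many beliefs can arise, and almost no payoff function is indifferent at any of them. Hence nobody ever randomizes. Foster and Young (2001) obtain an impossibility theorem of this kind for forward-looking players near matching pennies. The remedy proposed in 1996 is to give up Bayesian updating and surround beliefs with a random *haze*. Later positive results also give up something. Foster and Young (2003) and Noguchi (2015) use subjective beliefs and approximate optimization. Norman (2022) modifies the notion of learnability and treats a restricted class of games. Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025) work with countable classes of environments.

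In this paper we keep a common prior over a continuum of payoffs, exact Bayesian updating, and exact optimization. The haze comes from private signals that are independent of the payoffs but correlated across players, as in Aumann (1974). A player's belief is random because his signal tells him a little about what the others will do. In contrast to Harsanyi (1973a), payoffs receive no fresh shocks.

For myopic players and small payoff uncertainty we determine exactly when this works: it fails near duels and succeeds near almost every other game. The counting argument applies to all games without a pure equilibrium, which make up about $1/e$ of large random games. Duels make up an exponentially small fraction. With sufficiently patient players even this exception disappears. Thus every Nash equilibrium of almost every game can be learned, with prediction, by strategies that are themselves in equilibrium.

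Section 2 divides games into the two classes. Section 3 gives the negative results and section 4 the main positive one. Section 5 treats arbitrary priors.

## 2. Correct beliefs and two kinds of games

There are $n\ge2$ players with finite action sets $X_i$ and payoff functions $u_i:X\to[0,1]$, where $X=\prod X_i$. Payoffs are extended linearly to distributions. A mixed profile is identified with its product distribution, and $|\cdot|$ is the $\ell^1$ norm. The game $u$ is drawn once from a *prior* $\mu=\prod\mu_i$, where each $\mu_i$ has a density. Player $i$ is told $u_i$.

The *public history* $h$ before period $t$ takes countably many values. It contains the past actions and anything else that has been made public. In period $t$ player $i$ holds a belief $b_i^t\in\Delta(X_{-i})$ and takes an action $x_i^t$. The players' *behavior* $q^t\in\Delta(X)$ is the distribution of $x^t$ given $h$ and the true game $u$. Consider four conditions.

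**(H)** *Haze.* Given $h$, the profile of beliefs $b^t$ is independent of $u$.

**(R)** *Myopic rationality.* The action $x_i^t$ is a best reply to $b_i^t$.

**(P)** *Prediction.* For every $i$, $\;T^{-1}\sum_{t\le T}|b_i^t-q^t_{-i}|\to0$.

**(C)** *Correctness.* The distribution of $x_{-i}^t$ given $(h,u_i,b_i^t,x_i^t)$ is $b_i^t$.

The first three follow Foster and Young (1996). Condition (H) combines their description of hazy beliefs with their independence condition. The fourth says that beliefs are true conditional probabilities. It does not imply (P), because a correct belief averages over the opponents' possible payoffs, whereas (P) concerns the opponents one actually faces.

Such beliefs arise as follows. In a *system of hunches*, nature draws a vector of signals from a finite set in each period, independently of the payoffs, the actions and the earlier draws. Each player sees his own component before acting. The whole vector becomes public at the end of the period. A *Bayesian equilibrium* is a Nash equilibrium of the resulting repeated game of incomplete information, with discount factor $\delta\in[0,1)$. When $\delta=0$ we require (R) in every period.

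In a Bayesian equilibrium we take $b_i^t$ to be $i$'s posterior, so (C) holds. The likelihood of a public history factors across players, so their payoffs remain independent given $h$. Hence $b_i^t$ depends only on $h$ and $i$'s current hunch, and (H) holds too.

For $\nu\in\mathbb R^X$ and distinct $a,a'\in X_i$, define

$$G_i(u,\nu;a,a')=\sum_{x_{-i}}\nu(a,x_{-i})\,[u_i(a,x_{-i})-u_i(a',x_{-i})].$$

A distribution $\nu$ is a *correlated equilibrium* if all these numbers are nonnegative. It is *strict* if they are positive whenever $a$ has positive probability. A game is a *duel* if it has a unique correlated equilibrium, necessarily a Nash equilibrium, and exactly two players randomize in it. We call these players the duelists and number them 1 and 2. A duel has no strict correlated equilibrium, because the duelists are indifferent among the actions they use.

PROPOSITION 1. *Outside a set of Lebesgue measure zero, every game is of one of two kinds. Either it has a strict correlated equilibrium that uses every action used in any correlated equilibrium, or it is a duel in which the duelists use equally many actions.*

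The proof uses the Markov chains of Hart and Schmeidler (1989) and Myerson (1997). Viossat (2008) shows that uniqueness of correlated equilibrium is an open condition. A parameter count that separates two randomizing players from three or more also appears in Rudov, Sandomirskiy and Yariv (2025).

PROOF. Let $Z$ be the set of profiles used by some correlated equilibrium. Call a triple $(i,a,a')$ *tight* if $G_i(u,\nu;a,a')=0$ at every correlated equilibrium $\nu$. By strict complementarity (Tucker, 1956), there are numbers $\alpha_i(a,a')\ge0$, positive exactly on the tight triples, such that

$$D=\sum_iA_iu_i\ge0\ \text{ on }X,\qquad D=0\ \text{ on }Z. \tag{1}$$

Here $(A_if)(x)=\sum_{a'}\alpha_i(x_i,a')[f(a',x_{-i})-f(x)]$. Regard $\alpha_i$ as the transition rates of a Markov chain on $X_i$. A *block* is a product $R=\prod R_i$ of recurrent classes. Let $m_i$ be the stationary distribution on $R_i$, and let $m=\prod m_i$.

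All of these objects are defined semialgebraically. By semialgebraic selection and cell decomposition (van den Dries, 1998), we may discard a null set of games and assume that, near $u$, the set $Z$ and the tight triples are constant and $\alpha$ is a differentiable function of the game.

Fix any correlated equilibrium $\nu$ of $u$. It is carried by $Z$, so (1) gives, for every $u'$ near $u$,

$$\sum_{i,a,a'}\alpha_i(a,a';u')\,G_i(u',\nu;a,a')=0.$$

Differentiate at $u$ in a direction $w$. The terms containing derivatives of $\alpha$ vanish, since $G_i=0$ on tight triples and $\alpha_i\equiv0$ on the others. What remains is $\sum_x\nu(x)(A_iw_i)(x)=0$ for every $i$ and $w_i$. Thus $\nu(\cdot,x_{-i})$ is an invariant measure of chain $i$ for each $x_{-i}$. Consequently,

$$\nu\text{ is carried by the blocks, and on each block it is a multiple of }m. \tag{2}$$

Suppose that every recurrent class is a single action. By (2), every action used in a correlated equilibrium is absorbing, so no triple starting from it is tight. A point in the relative interior of the set of correlated equilibria is then strict, and the game is of the first kind.

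Otherwise some block contains more than one profile. Consider any block $R$. The mean of $D$ under $m$ is zero by stationarity, so $D=0$ on $R$. Averaging this identity over $x_{-i}$ shows that $u_i(\cdot,m_{-i})$ is harmonic on $R_i$, and hence constant there.

We now use three times the fact that a semialgebraic family of subspaces has null union if it has fewer parameters than their codimension. Let $R_i$ have $1+d_i$ elements.

First, player $i$'s indifference imposes $d_i$ independent linear conditions on $u_i$, while $m_{-i}$ has $\sum_{j\ne i}d_j$ parameters. We may therefore assume that $d_i\le\sum_{j\ne i}d_j$ for every $i$.

Second, suppose that at least three $d_i$ are positive, and order them so that $d_1\ge d_2\ge\cdots$. Then $d_1^2\le d_1\sum_{j\ge2}d_j$, $\;d_2^2\le d_1d_2d_3$, and $d_j^2\le d_2d_j$ for $j\ge3$. It follows that

$$\prod_i(1+d_i)-1\ \ge\ \sum_id_i(1+d_i). \tag{3}$$

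For fixed irreducible rates on the $R_i$, the equations $\sum A_iu_i=0$ on $R$ have rank equal to the left side of (3). This is because the only signed measures on $R$ that are invariant in every coordinate are the multiples of $m$. Up to a common scale, the rates have one parameter fewer than the right side of (3). So this case occurs only on a null set.

Thus every block is either a single profile or has exactly two randomizing players, with classes of equal size. Let players 1 and 2 randomize in $R$. If there is another block, there is one, $R'$, that differs from $R$ in a single player's class. By symmetry assume that this player is not 2. Then players 1 and 2 also randomize in $R'$, and the same $m_2$ makes player 1 indifferent in both blocks. These are $2d_2$ independent conditions on $u_1$ with only $d_2$ parameters, which again gives a null set.

Hence $R$ is the only block, and by (2), $m$ is the only correlated equilibrium. This proves proposition 1.

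From now on a game $u^0$ is called *generic* if its payoffs lie in $(0,1)$, it satisfies proposition 1, and it has the following two properties. Each holds almost everywhere, the first by Harsanyi (1973b) and the second because it requires only that certain determinants be nonzero.

i) At every Nash equilibrium $q^0$, unused actions are strictly inferior. Every nearby game $u$ has exactly one equilibrium $q(u)$ near $q^0$, which has the same support and is continuous in $u$.

ii) If $u^0$ is a duel with equilibrium support $S=\prod S_i$, then each duelist's indifference conditions on $S_i$, together with $\sum b=1$, form a nonsingular linear system for a belief $b$ on $S_{-i}$. Moreover the points $(u_1^0(x),u_2^0(x))$, $x\in S$, are not collinear.

Matching pennies and all games near it are duels. For an example of the other kind, take rock-paper-scissors with payoff 2 for a win, 1 for a loss and 0 for a tie. It has no pure equilibrium, but the uniform distribution on the six untied outcomes is a strict correlated equilibrium (see Moulin and Vial, 1978).

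Large games are rarely duels. Give each player $M$ actions, draw all payoffs independently and uniformly, and let $\nu(x)=\sum_ju_j(x)$. Each $G_i(u,\nu;a,a')$ is a sum of $M^{n-1}$ independent terms that lie in $[-n,n]$ and have mean $1/12$. By Hoeffding's inequality, the normalized $\nu$ is a strict correlated equilibrium except with probability at most $nM^2\exp(-M^{n-1}/288n^2)$. By comparison, the probability of having no pure equilibrium tends to $1/e$ as $M\to\infty$ (Dresher, 1970).

## 3. An impossibility theorem for duels

Haze makes a player predictable by outweighing the unknown part of his payoffs. To do so it must persuade him that he has a slight advantage. In a duel the two players cannot both be right about this.

PROPOSITION 2. *Let $u^0$ be a generic duel. There are a neighborhood $N$ of $u^0$ and a number $\varepsilon>0$ with the following property. For every prior on $N$, every process satisfying* (H), (R) *and* (C), *and every public history $h$ of positive probability,*

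$$E\big[\,|b_1^t-q^t_{-1}|+|b_2^t-q^t_{-2}|\ \big|\ h\,\big]\ge\varepsilon .$$

*In particular,* (P) *fails with positive probability.*

The bound does not depend on how concentrated the prior is, or on how much public news about payoffs has arrived.

PROOF. Let $q^0$ be the equilibrium and $S$ its support. Let $N$ be a cube of side $\kappa$ around $u^0$. The letters $C$ and $c$ denote positive constants that depend only on $u^0$, provided $\kappa$ is small.

Call $(i,a,a')$ *binding* if $a\notin S_i$ or if $a,a'\in S_i$. These are exactly the triples at which $G_i(\bar u,q(\bar u);a,a')=0$, for every $\bar u\in N$. We claim that for all $\bar u\in N$ and $\nu\in\Delta(X)$,

$$|\nu-q(\bar u)|\le C\max_{\rm binding}\,[-G_i(\bar u,\nu;a,a')]. \tag{4}$$

Consider the compact set of vectors $d$ with $|d|=1$, $\sum d=0$, and $d\ge0$ off $S$. For each of them some binding $G_i(u^0,d;a,a')$ is negative, since otherwise $q^0+sd$ would be a second correlated equilibrium for small $s>0$. By compactness and continuity, some binding $G_i(\bar u,d;a,a')$ is at most $-1/C$. Taking $d$ proportional to $\nu-q(\bar u)$ gives (4).

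Now condition on $h$ and drop the superscript $t$. Let $\nu$ be the distribution of the action profile. For a payoff function $v$, let $F_i(v)$ be the distribution of $v$'s best reply to the random belief $b_i$, with ties broken in a fixed order. Since $u_i$ has a density and is independent of $b_i$, ties have probability zero. Thus $q_i=F_i(u_i)$.

Suppose, for a contradiction, that

$$E|F_i(u_i)-\nu_i|<\kappa^2\quad\text{for }i=1,2. \tag{5}$$

Call $v$ *typical* for $i$ if $|F_i(v)-\nu_i|\le\kappa$. Each duelist is atypical with probability less than $\kappa$. Choose $\bar u\in N$ with $\bar u_1$ and $\bar u_2$ typical, and put $\bar q=q(\bar u)$. Define

$$r_i=\max_a\bar u_i(a,b_i)-\bar u_i(x_i,b_i),\qquad \rho=Er_1+Er_2,\qquad H=\sum_{i=1,2}E|b_i-\bar q_{-i}|.$$

Thus $r_i$ is the regret that the reference type $\bar u_i$ would feel at the action taken, and $H$ measures the haze. By (R), $0\le r_i\le2\kappa$ for every player.

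*Step 1: the haze is bounded by the regret.* By (C),

$$G_i(\bar u,\nu;a,a')=E\big[1\{x_i=a\}\,(\bar u_i(a,b_i)-\bar u_i(a',b_i))\big]\ge-E\big[1\{x_i=a\}\,r_i\big].$$

For a duelist this is at least $-\rho$. For any other player a binding triple has $a\notin S_i$, so it is at least $-2\kappa|\nu-\bar q|$. When $\kappa$ is small, (4) therefore yields

$$|\nu-\bar q|\le C\rho\le 4C\kappa. \tag{6}$$

Let $i$ be a duelist and $a'\in S_i$. The nonnegative variable $\max_a\bar u_i(a,b_i)-\bar u_i(a',b_i)$ has mean

$$Er_i+\bar u_i(\nu)-\bar u_i(a',\nu_{-i})\le\rho+|\nu-\bar q|.$$

Hence $E|\bar u_i(a,b_i)-\bar u_i(a',b_i)|\le C\rho$ for all $a,a'\in S_i$. The expected mass of $b_i$ outside $S_{-i}$ is also at most $|\nu-\bar q|$. By the nonsingularity in (ii), $|b_i-\bar q_{-i}|$ is at most a constant times the sum of these payoff differences and this mass. Therefore

$$H\le C\rho. \tag{7}$$

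*Step 2: the regret is a small fraction of the haze.* Let $i$ be a duelist and let $v$ be any of his payoff functions in $N$. If $|b_i-\bar q_{-i}|\le c$, all of $v$'s best replies lie in $S_i$. Consequently $F_i(v)$ puts mass at most $CH$ outside $S_i$. Also $r_i\le C|b_i-\bar q_{-i}|$, so by (H) the atypical types contribute at most $C\kappa H$ to $Er_i$.

Let $v$ be typical, and put $y(a)=(v-\bar u_i)(a,\bar q_{-i})$. If $a$ and $\bar a$ are the best replies of $v$ and $\bar u_i$ to $b_i$, then

$$r_i\le(v-\bar u_i)(a,b_i)-(v-\bar u_i)(\bar a,b_i)\le y(a)-y(\bar a)+2\kappa|b_i-\bar q_{-i}|.$$

Fix $a_0\in S_i$ and average over $b_i$ to obtain

$$E[r_i\mid u_i=v]\le\sum_a\,[F_i(v)(a)-F_i(\bar u_i)(a)]\,[y(a)-y(a_0)]+2\kappa H. \tag{8}$$

The terms with $a\notin S_i$ total at most $C\kappa H$, since $|y(a)|\le\kappa$. For $a,a'\in S_i$ we have

$$y(a)-y(a')=v(a,\bar q_{-i})-v(a',\bar q_{-i}).$$

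This is at most $|b_i-\bar q_{-i}|$ whenever $a'$ is $v$'s best reply. By (6) and typicality that event has probability at least $c$, so $y(a)-y(a')\le H/c$. Since $|F_i(v)-F_i(\bar u_i)|\le2\kappa$, the remaining terms of (8) also total at most $C\kappa H$. Thus $\rho\le C\kappa H$.

For small $\kappa$, this and (7) force $H=0$. But then $b_i$ is constant and $F_i(\bar u_i)$ is a point mass, although it gives probability at least $c$ to each action in $S_i$.

Hence (5) fails for some duelist $i$. The other duelist's belief about $i$ is independent of $u$ and has mean $\nu_i$. By Jensen's inequality its expected distance from $F_i(u_i)$ is at least $\kappa^2$. Taking $\varepsilon=\kappa^2$ proves the inequality, and the last assertion follows by bounded convergence. This proves proposition 2.

In the smallest duels, condition (H) can be dropped. Signals may then have memory, respond to play, and stay private forever.

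PROPOSITION 3. *Let two players have actions 0 and 1. Suppose that player 1 prefers action 1 when his opponent takes it with probability above $\theta_1$, and player 2 prefers it when his opponent takes it with probability below $\theta_2$. The thresholds are private, independent, and have densities. Let the players receive any signals whose distribution, given the past signals and actions, does not depend on the thresholds. In every myopic Bayesian equilibrium, each action is almost surely a function of the player's threshold and the past actions.*

PROOF. Assume inductively that, given the past actions, $\theta_1$, $\theta_2$ and the record of signals are independent. The probability $b_i$ that $i$ assigns to his opponent's action 1 then depends only on $i$'s signals. Let $f_i(b)=P(x_i=1\mid b_i=b)$, so that $f_1$ is nondecreasing and $f_2$ is nonincreasing. Since beliefs are correct,

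$$0\le\operatorname{Cov}(f_1(b_1),b_1)=\operatorname{Cov}(x_1,x_2)=\operatorname{Cov}(f_2(b_2),b_2)\le0 .$$

A monotone function of a bounded random variable is uncorrelated with it only if the function is almost surely constant. Hence the set of thresholds choosing action 1 does not depend on the signals, up to a null set. Observing the actions therefore preserves independence, as does the next draw of signals. This proves proposition 3.

## 4. Learning in equilibrium

We now show that myopia in a duel is the only obstacle, apart from the moderate discount factors that we leave open.

THEOREM 1. *Let $u^0$ be a generic game and $q^0$ any of its Nash equilibria. There are a neighborhood $N$ of $u^0$ and a number $\delta_0<1$, equal to zero unless $u^0$ is a duel, with the following property. For every $\delta\in[\delta_0,1)$ there is a system of hunches such that, for every prior on $N$, there is a Bayesian equilibrium in which, with probability one,* (P) *holds and $q^t\to q(u)$.*

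COROLLARY. *For priors sufficiently concentrated around a generic game, conditions* (H), (R), (C) *and almost sure* (P) *can hold together if and only if that game has a strict correlated equilibrium.*

Two comments will place the theorem. First, the limit is an exact equilibrium of the unknown game $u$. The hunches say nothing about $u$, so everything the players find out about each other comes from their actions. Second, there is no conflict with Foster and Young (2001), whose players have no private signals.

The idea can be pictured by imagining an adviser who privately suggests an action to each player. Her suggestions are worth slightly more than the alternatives, so they are followed. Very occasionally she tells one player the odds on what she has suggested to the others, and leaves the choice to him. His choice reveals something about his payoffs. As she learns more, a smaller advantage suffices to keep her suggestions attractive, and she can move them closer to a Nash equilibrium. She waits a long time before using what she learns, so that misleading her is hardly worthwhile.

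Hiding rare experiments among good recommendations is a device of Kremer, Mansour and Perry (2014) and Mansour et al. (2022). Here the adviser is only a manner of speaking, and we shall replace her by exogenous hunches.

We first fix some constants.

*Case A: $u^0$ is not a duel.* Let $\nu$ be the strict correlated equilibrium of proposition 1. Let $S_i$ be the set of actions it uses, which contains the support of $q_i^0$.

*Case B: $u^0$ is a duel.* Let $S_i$ be the support of $q_i^0$. By (ii), the duelists' equilibrium payoff pair is interior to the convex hull of their payoff pairs on $S=\prod S_i$. Choose $\nu\in\Delta(S)$ giving both of them strictly more.

In either case, each action $a$ in the support of $q_i^0$ is the unique best reply to some $\beta_a\in\Delta(S_{-i})$. In case A take $\nu(\cdot\mid a)$. In case B take $q^0_{-i}$, slightly perturbed by means of (ii) if $i$ is a duelist.

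We can therefore choose $g\in(0,1)$ and a closed cube $N$ around $u^0$ such that the following hold for all $u\in N$.

- The equilibrium of $u$ nearest to $q^0$ is $q(u)$, and no other is as near.
- Each action $a$ in the support of $q^0_i$ beats every other action by at least $g$ against $\beta_a$.
- In case A, $G_i(u,\nu;a,a')\ge g$ for all $a\in S_i$ and $a'\ne a$.
- In case B, let $p$ be any mixed profile on $S$ with $|p-q^0|\le\max_{u'\in N}|q(u')-q^0|$. For each duelist, $p_i\ge g$ on $S_i$ and $u_i(\nu)\ge\max_au_i(a,p_{-i})+g$. For each other player, his action in $S_i$ beats every alternative by at least $g$ against $p_{-i}$.

In case B define $\delta_0$ by $\delta_0/(1-\delta_0)=20/g^2$. For $k\ge1$ put

$$\eta_k=2^{-k-2}g,\qquad e_k=g\eta_k/8,\qquad \gamma_k=e_{k+1}/4,\qquad \xi_k=g\gamma_k/2 .$$

Shrink $N$ so that every action used by $q^0$ is an $e_1$-best reply to $q^0$ throughout $N$. Given $\delta$, choose decreasing numbers $\zeta_k>0$ and increasing integers $L_k\ge1$ with

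$$2(\zeta_k+\delta^{L_k})/(1-\delta)\le\xi_k. \tag{9}$$

A *question* of round $k$ is a pair $(i,b)$, where $b$ ranges over a fixed finite $(g\gamma_k/4)$-dense subset of $\Delta(S_{-i})$.

Round $k$ starts with a mixed profile $p^k$ on $S$, where $p^1=q^0$. Let

$$\varphi^k=(1-\eta_k)p^k+\eta_k\nu .$$

1. *Listening.* In each period, with probability $1-\zeta_k$, the adviser draws $x$ from $\varphi^k$ and privately recommends $x_j$ to each $j$. With probability $\zeta_k$ she draws a question $(i,b)$ uniformly and shows it to $i$ alone. She then draws $x_{-i}$ from $b$ and recommends these actions to the others in the usual way. Player $i$'s action is his *answer*. The phase ends when every question has been asked.

2. *Waiting.* For $L_k$ periods she recommends from $\varphi^k$ and asks nothing.

3. *Revising.* Call a mixed profile $p$ on $S$ *attested* if every action in the support of every $p_i$ was given in this round as an answer to some $(i,b)$ with $|b-p_{-i}|\le3\gamma_k$. The attested profiles form a closed set. She lets $p^{k+1}$ be one nearest to $q^0$, or $q^0$ itself if there is none.

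In case B there is one further provision. If a duelist ever disobeys a recommendation, the adviser asks no more questions and recommends from $p^k$ in place of $\varphi^k$. If a waiting phase is under way, she still moves to $p^{k+1}$ at its end. After that the profile is frozen.

To remove the adviser, let nature draw in each period one signal vector for every conceivable record of the adviser's past signals and the players' actions. Each is drawn independently from the distribution prescribed at that record. There are finitely many such records, so this is a system of hunches. The players use the draw that belongs to the actual record, which is public. The unused draws are independent noise, and a deviator gains nothing from them when the others ignore them.

Say that a strategy *complies* if it obeys every recommendation and answers every question $(i,b)$ of round $k$ with a $\xi_k$-best reply to $b$. The proof consists of three lemmas.

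LEMMA 1. *If everyone has complied through the listening phase of round $k-1$, then $|p^k-q^0|\le|q(u)-q^0|$, and every action used by $p^k_i$ is an $e_k$-best reply to $p^k_{-i}$.*

PROOF. For $k=1$ this holds by the choice of $N$. Consider the revision after round $k$. Let $a$ be used by $q_i(u)$. Against $(1-\gamma_k)q_{-i}(u)+\gamma_k\beta_a$ it beats every other action by at least $g\gamma_k$. Against the nearest question it does so by at least $3g\gamma_k/4>\xi_k$, so it was the answer. That question is within $3\gamma_k$ of $q_{-i}(u)$. Hence $q(u)$ is attested, which gives the first assertion for $p^{k+1}$.

Any action used by an attested profile is a $(\xi_k+3\gamma_k)$-best reply to it, and $\xi_k+3\gamma_k\le e_{k+1}$. This proves lemma 1.

LEMMA 2. *If the others comply, then for every type of player $i$ and every strategy there is a complying strategy that does at least as well.*

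PROOF. Consider a history at which the strategy first fails to comply, say in round $k$. We compare continuing with it to switching at that point to obedience and exact best answers. Call the current date 0, and write $\eta,\zeta,\xi,L$ for the parameters of round $k$.

Let $p(s)$ and $\varphi(s)$ be the distributions scheduled for dates $s=0,\dots,L$. Because of the waiting phases, they are already determined by answers given before date 0, so lemma 1 applies to them. They belong to round $k$ or $k+1$, so the weight $\eta(s)$ on $\nu$ is $\eta$ or $\eta/2$.

Put $V_s=u_i(\varphi(s))$. The complying strategy earns at least $V_s-\zeta$ in expectation at each date $1\le s\le L$. All later dates together are worth at most $\delta^L/(1-\delta)$.

Suppose first that we are in case A, or that $i$ is not a duelist. For $a\in S_i$ and $a'\ne a$,

$$G_i(u,\varphi(s);a,a')\ge\tfrac78\,g\,\eta(s).$$

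In case A this follows from lemma 1 and the strictness of $\nu$. In case B the left side is at least $(1-\eta(s))g-\eta(s)\ge3g/4$. Thus no strategy earns more than $V_s+\zeta$ at a date $1\le s\le L$. By (9), the total gain after date 0 is at most $\xi$.

At date 0, a noncomplying answer costs more than $\xi$, since the others' actions really are distributed according to the question. Disobedience costs at least $(1-\zeta)\frac78g\eta-\zeta>\xi$; conditioning on the recommendation only increases this bound. So the deviation does not pay.

Now let $i$ be a duelist in case B. Until he disobeys, each action in $S_i$ is recommended to him with probability at least $g/2$. His unconditional gain from replacing it by another action is at most $e_k+\eta+\zeta\le2\eta$. His gain conditional on the recommendation is therefore at most $4\eta/g$.

Once he has disobeyed, he earns at date $s\le L$ at most

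$$\max_au_i(a,p_{-i}(s))\le V_s-\tfrac78g\eta(s)\le V_s-g\eta/4 .$$

Let $\sigma$ be the date of his first disobedience. If $\sigma\le L$, its net effect through date $L$ is at most

$$\delta^\sigma\,\frac{4\eta}{g}-\frac{g\eta}{4}\sum_{s=\sigma+1}^{L}\delta^s\ \le\ -\delta^\sigma\eta+\frac{\delta^L}{1-\delta},$$

because $\delta/(1-\delta)\ge20/g^2$. Add the allowance of $2\zeta$ per period and the dates after $L$. Leaving aside the cost of an answer at date 0, his total gain is at most

$$\xi-\eta\,E[\delta^\sigma1\{\sigma\le L\}].$$

If the deviation at date 0 is disobedience, then $\sigma=0$ and this is negative. If it is a noncomplying answer, that answer costs more than $\xi$. This proves lemma 2.

LEMMA 3. *There is a Bayesian equilibrium in which everyone complies.*

PROOF. We use the distributional strategies of Milgrom and Weber (1985). A pure plan assigns an action to each of countably many information sets. The plans form a compact metric space, on which discounted payoffs are continuous. The pairs consisting of a type $u_i$ and a plan that complies for that type form a closed set.

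The probability measures on this set with marginal $\mu_i$ form a nonempty, convex, weakly compact set. Since types are independent, expected payoffs are continuous and multilinear in these measures. A game with such strategy sets and payoffs has an equilibrium (Glicksberg, 1952). By lemma 2 it remains an equilibrium when all strategies are allowed. This proves lemma 3.

When $\delta=0$ no fixed point is needed: the players obey and give exact best answers.

To prove the theorem, consider this equilibrium. Every round ends with probability one. By lemma 1, each limit point of $p^k$ is a Nash equilibrium of $u$ that is no farther from $q^0$ than $q(u)$ is. Hence $p^k\to q(u)$.

In each period of round $k$, with probability at least $1-\eta_k-\zeta_k$, the recommendations are independent draws from $p^k$. It follows that

$$|q^t-p^k|\le2(\eta_k+\zeta_k),\qquad E\big[\,|b_i^t-p^k_{-i}|\ \big|\ u,h\,\big]\le2(\eta_k+\zeta_k).$$

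For the second inequality, write the left side as $\sum_z|P(z,\cdot)-P(z)p^k_{-i}|$, where $P$ is the joint distribution of $i$'s signal $z$ and the others' actions given $h$. The independent part of $P$ contributes zero.

The first inequality gives $q^t\to q(u)$. The two together, with the strong law for bounded martingale differences, give (P) almost surely. This proves theorem 1. The corollary follows from the case $\delta=0$ and propositions 1 and 2.

## 5. Confidential news

Theorem 1 assumes that the game is roughly known, and in a duel it assumes patience. Both assumptions can be dropped if signals may depend on payoffs.

A *news source of finite precision* sends each player one of finitely many signals in each period. Their distribution may depend on earlier signals and on the cell of each $u_i$ in some finite partition. A player's posterior then depends on his payoffs only through his own cells. Only countably many beliefs arise, so the counting argument is in full force and ties have probability zero.

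If such news is public, myopic players never randomize. Near a duel, adding hunches does not restore prediction, by proposition 2. The next result shows that the outcome changes when the source keeps part of what it knows from the players.

THEOREM 2. *For every prior there are a news source of finite precision, a measurable selection $q^*(u)$ of Nash equilibria, and a strategy profile that is a Bayesian equilibrium for every discount factor, such that with probability one*

$$q^t\to q^*(u)\qquad\text{and}\qquad b_i^t\to q^*_{-i}(u)\ \text{ for all }i.$$

PROOF. For each product set $Q$ of positive prior probability, fix a mixed profile $p^Q$ such that $p_i^Q$ is the distribution of $i$'s best reply to $p^Q_{-i}$ when $u$ is drawn from $\mu(\cdot\mid Q)$. Ties are null, so this distribution is continuous in the belief and $p^Q$ exists by Brouwer's theorem. Let $a^Q(u)$ be the profile of best replies to $p^Q$.

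Let $Q_k(u)$ be the dyadic cube of side $2^{-k}$ containing $u$, and write $a^k(u)$ for the corresponding profile of best replies. Every limit point of $p^{Q_k(u)}$ is a Nash equilibrium of $u$. Let $q^*(u)$ be the lexicographically least limit point. We claim that almost surely

$$q_i^*(u)(a)>0\ \Longrightarrow\ a_i^k(u)=a\text{ for infinitely many }k. \tag{10}$$

Let $E_m$ be the event that $a_i^k(u)=a$ for some $k\ge m$. For $k\ge m$ we have $p_i^{Q_k(u)}(a)\le\mu(E_m\mid Q_k(u))$. By martingale convergence the right side tends to zero almost everywhere outside $E_m$. This gives (10).

We construct the source period by period, using polyhedral partitions. In period $t$ put $\eta=2^{-t}$. The source first publishes last period's recommendations. It also publishes a mixed profile $r$, depending only on a sufficiently small dyadic cube around $u$, with $E|r-q^*(u)|\le\eta$.

Let $\omega=(\omega_i)$ be the record of all signals so far, and let $w(\omega,u)$ be its probability given $u$. The function $w$ is constant on the cells of a finite product partition into polyhedra. Let $w_0$ be its least positive value.

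The source will privately recommend actions drawn from a distribution $\varphi(u)$. Obedience is optimal in this period if, for all $i,\omega_i,a,a'$ and almost all $u_i$,

$$\sum_{\omega_{-i}}\int w(\omega,u)\,G_i(u,\varphi(u);a,a')\,\mu_{-i}(du_{-i})\ge0. \tag{11}$$

The *level-$k$ rule* recommends $a^Q(u)$, where $Q$ is the intersection of $Q_k(u)$ with the cell containing $u$. Under this rule each $Q$ contributes a nonnegative amount to (11). The contribution is zero unless $u_i\in Q_i$ and $a$ is its best reply, in which case it equals

$$\sum_{\omega_{-i}}w(\omega,Q)\,\mu_{-i}(Q_{-i})\,[u_i(a,p^Q_{-i})-u_i(a',p^Q_{-i})].$$

Almost every $u$ is interior to its cell and has no ties. By (10) and Lusin's theorem, we can therefore choose an integer $K$, a number $\gamma>0$ and a compact set $F$ with $\mu(F)\ge1-\eta$, such that $q^*$ is continuous on $F$ and the following holds. For every $u\in F$, every $i$ and every $a$ used by $q_i^*(u)$, there is $k\le K$ for which $Q=Q_k(u)$ lies in one cell and

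$$\eta2^{-k}\,w_0\,\mu_{-i}(Q_{-i})\,[u_i(a,p^Q_{-i})-u_i(a',p^Q_{-i})]\ge\gamma\quad\text{for all }a'\ne a. \tag{12}$$

Choose $\ell>K$ so that $4\cdot2^{-\ell}<\gamma$ and $q^*$ varies by at most $\eta$ on the part of $F$ in any level-$\ell$ cube. In each such cube that meets $F$, select a point $\hat u\in F$.

Define $\varphi(u)$ as follows. With probability $\eta2^{-k}$ use the level-$k$ rule, for $k=1,\dots,K$. With the remaining probability, draw from $q^*(\hat u)$ if $Q_\ell(u)$ meets $F$, and use the level-$\ell$ rule otherwise. This depends on $u$ only through a finite product partition into polyhedra.

We verify (11). Only the draws from the profiles $q^*(\hat u)$ can contribute negatively, and together they contribute at least $-2\cdot2^{-\ell}$. Suppose some level-$\ell$ cube does contribute negatively. Then $u_i$ lies in its $i$th factor, $a$ is used by $q_i^*(\hat u)$, and $w(\omega,\hat u)>0$ for some $\omega_{-i}$. Apply (12) to $\hat u$. The type $u_i$ is in the same level-$k$ cube as $\hat u_i$, and within $2^{-\ell}$ of it in every coordinate. So the level-$k$ rule contributes at least $\gamma-2\cdot2^{-\ell}$, which outweighs the loss. Thus (11) holds.

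Let every player always obey. Neither the source nor the other players react to anyone's actions, so maximizing each period's payoff is optimal at every discount factor. This is therefore a Bayesian equilibrium.

Finally, $q^t=\varphi(u)$ and $E|\varphi(u)-q^*(u)|\le5\eta$. The joint distribution of $(\omega,u,x^t)$ is thus within $6\eta$ of one in which $x^t$ is drawn from the public profile $r$. Hence $E|b_i^t-r_{-i}|\le12\eta$. All these errors are summable over $t$, so they tend to zero almost surely. This proves theorem 2.

Three questions remain open. Proposition 2 concerns myopic players, and we have not located the discount factor at which a given duel becomes learnable. The equilibrium in case B rests on a threat that we have not shown to be credible, although case A and theorem 2 use no threats. Finally, we have not characterized what can be learned from play alone, without news, when the prior is diffuse.

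## References

Aumann, Robert J. (1974): "Subjectivity and Correlation in Randomized Strategies," *Journal of Mathematical Economics*, 1, 67-96.

Dresher, Melvin (1970): "Probability of a Pure Equilibrium Point in n-Person Games," *Journal of Combinatorial Theory*, 8, 134-145.

Foster, Dean, and H. Peyton Young (1996): "Learning with Hazy Beliefs," Working Paper.

Foster, Dean, and H. Peyton Young (2001): "On the Impossibility of Predicting the Behavior of Rational Agents," *Proceedings of the National Academy of Sciences*, 98, 12848-12853.

Foster, Dean, and H. Peyton Young (2003): "Learning, Hypothesis Testing, and Nash Equilibrium," *Games and Economic Behavior*, 45, 73-96.

Glicksberg, Irving L. (1952): "A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points," *Proceedings of the American Mathematical Society*, 3, 170-174.

Harsanyi, John C. (1973a): "Games with Randomly Disturbed Payoffs," *International Journal of Game Theory*, 2, 1-23.

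Harsanyi, John C. (1973b): "Oddness of the Number of Equilibrium Points: A New Proof," *International Journal of Game Theory*, 2, 235-250.

Hart, Sergiu, and David Schmeidler (1989): "Existence of Correlated Equilibria," *Mathematics of Operations Research*, 14, 18-25.

Jordan, James S. (1991): "Bayesian Learning in Normal Form Games," *Games and Economic Behavior*, 3, 60-81.

Jordan, James S. (1993): "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games and Economic Behavior*, 5, 368-386.

Jordan, James S. (1995): "Bayesian Learning in Repeated Games," *Games and Economic Behavior*, 9, 8-20.

Kalai, Ehud, and Ehud Lehrer (1993): "Rational Learning Leads to Nash Equilibrium," *Econometrica*, 61, 1019-1045.

Kremer, Ilan, Yishay Mansour, and Motty Perry (2014): "Implementing the 'Wisdom of the Crowd'," *Journal of Political Economy*, 122, 988-1012.

Leike, Jan, Jessica Taylor, and Benya Fallenstein (2016): "A Formal Solution to the Grain of Truth Problem," arXiv:1609.05058.

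Mansour, Yishay, Aleksandrs Slivkins, Vasilis Syrgkanis, and Zhiwei Steven Wu (2022): "Bayesian Exploration: Incentivizing Exploration in Bayesian Games," *Operations Research*, 70, 1105-1127.

Milgrom, Paul, and Robert Weber (1985): "Distributional Strategies for Games with Incomplete Information," *Mathematics of Operations Research*, 10, 619-632.

Moulin, Hervé, and Jean-Philippe Vial (1978): "Strategically Zero-Sum Games," *International Journal of Game Theory*, 7, 201-221.

Myerson, Roger B. (1997): "Dual Reduction and Elementary Games," *Games and Economic Behavior*, 21, 183-202.

Nachbar, John H. (1997): "Prediction, Optimization, and Learning in Repeated Games," *Econometrica*, 65, 275-309.

Nachbar, John H. (2005): "Beliefs in Repeated Games," *Econometrica*, 73, 459-480.

Noguchi, Yuichi (2015): "Bayesian Learning, Smooth Approximate Optimal Behavior, and Convergence to ε-Nash Equilibrium," *Econometrica*, 83, 353-373.

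Norman, Thomas W. L. (2022): "The Possibility of Bayesian Learning in Repeated Games," *Games and Economic Behavior*, 136, 142-152.

Rudov, Kirill, Fedor Sandomirskiy, and Leeat Yariv (2025): "Extreme Equilibria: The Benefits of Correlation," Preprint.

Tucker, Albert W. (1956): "Dual Systems of Homogeneous Linear Relations," in *Linear Inequalities and Related Systems* (H. W. Kuhn and A. W. Tucker, eds.), 3-18.

van den Dries, Lou (1998): *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.

Viossat, Yannick (2008): "Is Having a Unique Equilibrium Robust?" *Journal of Mathematical Economics*, 44, 1152-1160.

Wyeth, Cole, Marcus Hutter, Jan Leike, and Jessica Taylor (2025): "Limit-Computable Grains of Truth for Arbitrary Computable Extensive-Form (Un)Known Games," arXiv:2508.16245.
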